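# Communication Radius and Minimax Error in Distributed Estimation of Multiple Series Line Faults in DC Microgrids with Unknown Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication is needed to separate line fault currents from unknown power loads in a DC microgrid, and how accurate the separation can be. We use a sampled form of the model of Dong, Sadabadi, Mattsson and Teixeira. Voltages are known, loads are constant over the estimation window, and up to $s$ lines carry series faults of arbitrary size and waveform. Only two moments of the noise are specified. The minimax error at a unit is finite if and only if the unit receives the residuals of all units within $2s$ hops and the voltages satisfy a rank condition. When faults may depend on the noise, the minimax mean-square error of the load estimate, which determines the fault estimate, equals the value of a semidefinite program. Under an excitation condition met by orthogonal voltage ripples, we evaluate this error further. On every network it is proportional to the number of units within $2s$ hops, up to a factor $O(\log^2 2s)$, and a median of nested current balances attains this bound. On a chain we determine the trade-off between radius and error, which shows that the logarithm cannot be removed. On a regular branching tree the error grows exponentially in $s$, even for deterministic faults and centralized estimators, whereas it is quadratic in $s$ under Gaussian noise.

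## 1. Introduction

Without line current sensors, a distributed generation (DG) unit in a DC microgrid can infer only the total current leaving its bus. Once the healthy line currents are subtracted, what remains is the sum of a load current and a fault current. Protection has to act on the second and ignore the first. Distributed schemes attempt this separation from nearby data, so that their design does not grow with the network. It is therefore important to know how far the data must come from, and what accuracy any scheme can then reach.

### 1.1 Literature Review

Dong et al. [1] posed this problem for piecewise-constant power loads, unrestricted fault signals, and noise with known covariance but unknown distribution. Their estimator uses one residual, formed from the unit's own measurements and its neighbors' voltages. The bound in [1, Theorem 4.4] contains the variation of the fault over the window and the error of a prior load estimate. The bounds of van der Ploeg et al. [2], for additive and multiplicative faults with a common signature, also depend on the fault variation. Neither work gives a minimax lower bound or combines the residuals of different units. Estimation from deliberate voltage perturbations, without line faults, is studied in [3].

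The closest general theory is secure estimation. There, tolerating $s$ corrupted sensors requires observability or detectability after removing any $2s$ of them [4, 5], and optimal estimators are known under specified noise distributions [6, 7]. Graph cuts describe undetectable attacks on power networks [8]. In statistics, linear functionals on finite unions of convex sets have been treated under Gaussian noise [9]. To the best of our knowledge, the dependence of the fault estimation error on communication radius and topology has not been determined.

Several of our tools are classical.

- Summing currents over a zone is the principle of differential protection, and the use of nested zones follows the duality between shortest paths and disjoint cuts [10].
- Lemma 3.2 adapts McShane's extension formula [11].
- The appendices use the Rademacher–Menshov inequality and Menshov's Hilbert-matrix example [12], the square-root factorization of Bennett [13] (see also [14]), and the random-path prior of [15].

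### 1.2 Main Contributions

All results concern series faults, known voltages, and loads that are constant over the window.

- **Exact communication radius.** For $s$ faulty lines, radius $2s$ is necessary, and it is sufficient precisely under a rank condition (Corollary 3.4). With the local information used in [1], no estimator has a uniformly bounded error, even for one fault.

- **Exact minimax error.** For faults that may depend on the noise, we give the minimax error and an optimal estimator for every network, radius and voltage record (Theorem 3.3).

- **A volume law.** Under the excitation condition (5), this error is proportional to the size of the $2s$-hop neighborhood, up to a factor $O(\log^2 2s)$ (Theorem 4.2). The upper bound involves neither the fault variation nor a prior load estimate. For deterministic faults, an $s$-hop volume takes its place, up to a factor $O(s^2)$ (Theorem 4.5).

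- **Sharp examples.** Under (5), we find the order of the error on a chain for each radius $2s\le r<3s$. We also find the leading constant when the two excitation measures in (4) coincide (Theorem 5.1). On regular trees, not knowing the noise distribution has a cost exponential in $s$ (Theorem 5.2).

Section 2 states the problem. Section 3 gives the exact results, Section 4 the bounds for general networks, and Section 5 the examples. Section 6 concludes, and the longer proofs are in the appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\bar x$ is the mean of the entries of $x\in\mathbb R^T$. The hop distance between units is $d(i,j)$, and $\mathcal N_r(i)=\{j:d(i,j)\le r\}$. The signal equal to $\psi\in\mathbb R^T$ at unit $v$ and zero elsewhere is $e_v\otimes\psi$. Logarithms are natural, $1/0=\infty$, and $c,C$ denote positive absolute constants.

## 2. Model Description and Problem Statement

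### 2.1 Microgrid Dynamics

Consider a connected network of $n\ge2$ DG units with incidence matrix $\mathbb B$. Apart from noise, the dynamics in [1] are

$$
\begin{aligned}
C_{t,i}\dot V_i&=I_{t,i}-P_i/V_i-\textstyle\sum_k\mathbb B_{ik}I_k,\\
L_{t,i}\dot I_{t,i}&=-V_i-R_{t,i}I_{t,i}+u_i+f_{a,i},\\
L_k\dot I_k&=-R_kI_k+\textstyle\sum_j\mathbb B_{jk}V_j+L_kf_{L,k}.
\end{aligned}\tag{1}
$$

Here $V_i$ is the bus voltage, $I_{t,i}$ the filter current, $u_i$ the control input, and $P_i$ the unknown load. The signals $f_{a,i}$ and $f_{L,k}$ are actuator and line faults. The unmeasured line current splits as $I_k=I_{k,h}+I_{k,f}$, where the healthy part $I_{k,h}$ is computed from the voltages. The fault current $I_{k,f}$ enters the two ends of its line with opposite signs, and we call such a fault a *series fault*.

### 2.2 Sampled Residuals

Unit $i$ averages $I_{t,i}-C_{t,i}\dot V_i-\sum_k\mathbb B_{ik}I_{k,h}$ over each of $T$ sampling intervals. This gives a residual that is free of the actuator fault:

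$$
y_i=P_iw_i+\sum_k\mathbb B_{ik}f_k+\xi_i\in\mathbb R^T.\tag{2}
$$

The vectors $w_i$ and $f_k$ collect the interval means of $1/V_i$ and $I_{k,f}$, and $\xi_i$ is noise. All results are stated for (2) under the following assumptions.

**Assumption 2.1** (Loads, voltages and faults). The vectors $w_i$ are known, deterministic and positive. The loads are unknown and constant over the window. At most $s\ge1$ of the vectors $f_k$ are nonzero. No bound on loads or faults is given.

**Assumption 2.2** (Noise). The stacked noise satisfies $\mathbf E[\xi]=0$ and $\mathbf E[\xi\xi^\top]\preceq\sigma^2\mathbf I$, where $\sigma>0$.

A *scenario* is a pair $z=(P,f)$, and $\mathcal Z_s$ is the set of scenarios with at most $s$ faulty lines. We write $\mu(z)$ for the noise-free part of (2).

**Remark 2.3** (Relation to the closed loop). Treating $1/V_i$ as a known regressor follows [1]. Model (2) is exact when the voltages are noise-free and the current sensors return noisy interval means. Moreover, every scenario is compatible with every smooth positive voltage record. To see this, choose smooth currents $I_{k,f}$ with interval means $f_k$. The three equations in (1) then define $I_{t,i}$, $f_{a,i}$ and $f_{L,k}$, respectively.

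**Remark 2.4** (Equivalent conventions). We allow $P\in\mathbb R^n$. Each lower-bound construction uses finitely many scenarios, so a common shift makes all its loads positive.

Requiring the covariance to equal $\sigma^2\mathbf I$ also changes nothing. The missing covariance can be supplied by an independent centered term that is nonzero with probability at most $\epsilon$. This retains at least a fraction $1-\epsilon$ of any mean-square error.

### 2.3 Problem Statement

Fix a unit $o$ and write $\mathcal N_r=\mathcal N_r(o)$. An estimator has *radius* $r$ if it is a Borel function of $y=(y_i)_{i\in\mathcal N_r}$. It may use the topology and all the vectors $w_i$. In this sense the line-fault block of [1] has radius $0$. We denote by $Az$ the restriction of $\mu(z)$ to $\mathcal N_r$, and restrict $\xi$ likewise, so that $y=Az+\xi$.

The target in [1] is the window mean $\bar f_{I,o}$ of $f_{I,o}=\sum_k\mathbb B_{ok}f_k$. Fault and load estimators correspond one-to-one through $\hat f=\bar y_o-\bar w_o\hat P$, and

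$$
\hat f-\bar f_{I,o}=-\bar w_o(\hat P-P_o)+\bar\xi_o .
$$

The root-mean-square (RMS) error of $\hat f$ is thus $\bar w_o$ times that of $\hat P$, up to an additive $\sigma/\sqrt T$. We therefore study

$$
\mathcal R(r,s)=\inf_{\hat P\text{ of radius }r}\ \sup\ \mathbf E\big[(\hat P-P_o)^2\big].\tag{3}
$$

The supremum is over all joint laws of $(z,\xi)$ that satisfy Assumptions 2.1 and 2.2, so the scenario may depend on the noise. Restricting to deterministic $z$ defines $\mathcal R^{\rm det}$. Requiring also $\xi\sim N(0,\sigma^2\mathbf I)$ defines $\mathcal R^{\rm G}$. Clearly $\mathcal R^{\rm G}\le\mathcal R^{\rm det}\le\mathcal R$, and all three are nonincreasing in $r$.

The voltages enter our explicit bounds through two excitation measures:

$$
\delta_r=\operatorname{dist}\big(w_o,\operatorname{span}\{w_j:j\in\mathcal N_r\setminus\{o\}\}\big),\qquad
\delta^*=\max_{j:\,d(o,j)=1}\operatorname{dist}(w_o,\mathbb Rw_j).\tag{4}
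$$

For $r\ge1$ we have $\delta_r\le\delta^*$. Lower bounds will involve $\delta^*$ and upper bounds $\delta_r$. They are comparable under the *excitation condition*

$$
0<\delta^*\le2\delta_r .\tag{5}
$$

**Remark 2.5** (Records that satisfy (5)). If $w_o$ is not constant and the other units hold constant voltages, then $\delta_r=\delta^*=\|w_o-\bar w_o\mathbf 1\|$ for all $r\ge1$.

Alternatively, let $w_i=(\mathbf 1+\varepsilon\rho_i)/V_i^*$, where $V_i^*$ is the reference voltage and the ripples satisfy $\|\rho_i\|^2=T$. Then $\delta^*\le2\varepsilon\sqrt T/V_o^*$. If $\rho_o$ is orthogonal to $\mathbf 1$ and to the other ripples in $\mathcal N_r$, projection onto $\rho_o$ gives $\delta_r\ge\varepsilon\sqrt T/V_o^*$. By greedy coloring, this can be arranged at all units at once when $T>\max_i|\mathcal N_r(i)|$.

## 3. Exact Minimax Error and Communication Radius

If no faulty line joins a set $S$ of units to its complement, the fault currents cancel over $S$:

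$$
\sum_{i\in S}\mu_i(z)=\sum_{i\in S}P_iw_i.\tag{6}
$$

The next lemma shows that faults on a spanning tree can destroy all other information in $S$.

**Lemma 3.1** (Relocation of a load signature). *Let $S$ be connected. Let the loads $P$ and the signal $g=(g_i)$ vanish outside $S$, with $\sum_ig_i=\sum_iP_iw_i$. Then $g=\mu(P,f)$ for some $f$ supported on any prescribed spanning tree of $S$. In particular, for $\ell\ge1$ and $v\in\mathcal N_\ell$ there is $z_v\in\mathcal Z_\ell$ with*

$$
P_o=1,\qquad\mu(z_v)=e_v\otimes\psi_v,\qquad\|\psi_v\|\le\delta^*.\tag{7}
$$

*Proof.* The range of the incidence matrix of a tree consists of all vectors with zero sum. Applying this to $(g_i-P_iw_i)_{i\in S}$, one sample at a time, proves the first claim.

For the second, let $S$ be a shortest path from $o$ to $v$, or any line at $o$ if $v=o$. Let $j$ be the neighbor of $o$ in $S$. Set $P_o=1$, choose $P_j$ so that $\psi_v=w_o+P_jw_j$ is orthogonal to $w_j$, and set the other loads to zero. ∎

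**Lemma 3.2** (An estimator from pairwise bounds). *Let $p_z$, $z\in\mathcal Z_s$, be seminorms. Suppose that $|P_o-P_o'|\le p_z(\xi)+p_{z'}(\xi')$ whenever $z,z'\in\mathcal Z_s$ and $Az+\xi=Az'+\xi'$. Then*

$$
\hat P(y)=\inf_{z'\in\mathcal Z_s}\{P'_o+p_{z'}(y-Az')\}\tag{8}
$$

*satisfies $|\hat P(Az+\xi)-P_o|\le p_z(\xi)$ for all $z\in\mathcal Z_s$ and all $\xi$.*

*Proof.* Taking $z'=z$ gives $\hat P\le P_o+p_z(\xi)$. By hypothesis, every term in the infimum is at least $P_o-p_z(\xi)$. As an infimum of continuous functions, $\hat P$ is Borel. ∎

For a set $F$ of lines, consider the subspace of scenarios with $f_k=0$ for all $k\notin F$. Let $A_F$ and $c_F^\top$ be the matrices of $z\mapsto Az$ and $z\mapsto P_o$ on this subspace.

**Theorem 3.3** (Exact minimax error). *For every network, voltage record and radius,*

$$
\mathcal R(r,s)=\sigma^2\min\big\{\operatorname{tr}Q:\ Q\succeq0,\ A_F^\top QA_F\succeq c_Fc_F^\top\ \text{ for all }|F|\le2s\big\},\tag{9}
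$$

*with value $\infty$ if the program is infeasible. Equivalently,*

$$
\mathcal R(r,s)=\sup\big\{\mathbf E[P_o^2]:\ \mathbf E[(Az)(Az)^\top]\preceq\sigma^2\mathbf I\big\},\tag{10}
$$

*where $z$ ranges over finitely supported random elements of $\mathcal Z_{2s}$. If $Q$ is optimal in (9), then (8) with $p_z(\xi)=(\xi^\top Q\xi)^{1/2}$ is a minimax estimator.*

*Proof.* Let $Q$ be feasible and put $p(\xi)=(\xi^\top Q\xi)^{1/2}$. If $z,z'\in\mathcal Z_s$, then $z-z'\in\mathcal Z_{2s}$, so $|P_o-P_o'|\le p(Az-Az')$. By the triangle inequality Lemma 3.2 applies, and

$$
\mathcal R\le\sup\mathbf E[\xi^\top Q\xi]\le\sigma^2\operatorname{tr}Q .
$$

Next, let $z=(P,f)$ be feasible in (10). Multiplying by an independent random sign, we may assume that $\mathbf E[Az]=0$. Split $f=f^++f^-$, each part having at most $s$ faulty lines. Define

$$
z^\pm=\pm(P,2f^\pm),\qquad\xi^\pm=\mp Az .
$$

Both laws $(z^\pm,\xi^\pm)$ are admissible in (3). They produce the same data, since $z^+-z^-=2z$, and their targets are $\pm P_o$. From $(\hat P-P_o)^2+(\hat P+P_o)^2\ge2P_o^2$ we obtain $\mathcal R\ge\mathbf E[P_o^2]$.

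It remains to show that the two values agree. Program (9) is the Lagrange dual of

$$
\sup\Big\{\sum_Fc_F^\top X_Fc_F:\ X_F\succeq0,\ \sum_FA_FX_FA_F^\top\preceq\sigma^2\mathbf I\Big\}.
$$

The choice $X_F=\epsilon\mathbf I$ is strictly feasible for small $\epsilon$. By Slater's theorem [16, Section 5.9], the two programs have the same value, and (9) is attained when it is finite. Given feasible $(X_F)$, write each $X_F$ as a sum of rank-one terms $xx^\top$, with $M$ terms in total. Choosing one vector $\sqrt M\,x$ uniformly gives a feasible point of (10) with the same objective value. ∎

The same proof gives $\min\operatorname{tr}(Q\Sigma)$ when $\sigma^2\mathbf I$ is replaced by any covariance bound $\Sigma\succ0$.

**Corollary 3.4** (Necessary and sufficient communication). *Each of $\mathcal R$, $\mathcal R^{\rm det}$ and $\mathcal R^{\rm G}$ is finite at $(r,s)$ if and only if both of the following hold:*

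1. *$\mathcal N_{2s}\subseteq\mathcal N_r$.*
2. *$w_o\notin\operatorname{span}\{w_j:j\in S\setminus\{o\}\}$ for every connected $S\ni o$ with $|S|\le2s+1$.*

*Proof.* If either condition fails, there is $z\in\mathcal Z_{2s}$ with $P_o=1$ and $Az=0$. For condition 1, take $z_v$ with $v\in\mathcal N_{2s}\setminus\mathcal N_r$. For condition 2, apply Lemma 3.1 with $g=0$. With $z^\pm$ as in the preceding proof, the scenarios $\lambda z^\pm\in\mathcal Z_s$ have the same noise-free data and targets $\pm\lambda$. Hence $\mathcal R^{\rm G}\ge\lambda^2$ for every $\lambda$.

Conversely, suppose both conditions hold, and let $z\in\mathcal Z_{2s}$ satisfy $Az=0$. The component $S$ of $o$ in the graph of faulty lines has $|S|\le2s+1$ and lies in $\mathcal N_r$. By (6) and condition 2, $P_o=0$. Thus $\ker A_F\subseteq\ker c_F^\top$ for each of the finitely many sets $F$, and a large multiple of $\mathbf I$ is feasible in (9). ∎

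**Remark 3.5** (Local estimators and ground faults). Condition 1 always fails at radius $0$. In model (2), past samples do not repair this if the load may step during a fault. Raising $P_o$ by $\lambda$ and subtracting $\lambda w_o$ from $f_{I,o}$ leaves $y_o$ unchanged. So no local estimator can uniformly control the prior load error that appears in [1, Theorem 4.4].

If a fault may draw an arbitrary current at $o$ with no counterpart elsewhere, the same substitution defeats every radius. This is why the positive results require series faults.

## 4. Dependence on the Network Topology

### 4.1 Design of a Nested-Zone Median Estimator

Program (9) has one constraint for each fault set. We now give an estimator that avoids this enumeration.

Let $r\ge2s$ and $\delta_r>0$. Let $a$ be the component of $w_o$ orthogonal to the span in (4), divided by $\delta_r^2$. Then

$$
a^\top w_o=1,\qquad a^\top w_j=0\quad(j\in\mathcal N_r\setminus\{o\}),\qquad\|a\|=1/\delta_r.\tag{11}
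$$

Unit $o$ forms one current balance for each zone $\mathcal N_\ell$ and takes a median:

$$
\hat P_\ell=\sum_{i\in\mathcal N_\ell}a^\top y_i,\qquad\hat P=\operatorname{median}(\hat P_0,\dots,\hat P_r).\tag{12}
$$

Given $a$, this takes $O(T|\mathcal N_r|+r)$ operations. A line crosses the boundary of at most one zone, so at most $s$ of the balances are affected by faults.

Define

$$
b_t=4^{-t}\binom{2t}{t},\qquad\gamma_K=\sum_{t=0}^{K-1}b_t^2\le1+\frac{1+\log K}{\pi}.\tag{13}
$$

The inequality follows from Wallis' bound $b_t^2\le1/(\pi t)$ for $t\ge1$.

**Proposition 4.1** (Error of the median). *Let $q=r+1-2s\ge1$ and $\delta_r>0$. For every law admissible in (3), the estimator (12) satisfies*

$$
\mathbf E[(\hat P-P_o)^2]\le\big(\gamma_{\lceil(r+1)/q\rceil}+\sqrt2\big)^2\,|\mathcal N_r|\,\frac{\sigma^2}{\delta_r^2}.\tag{14}
$$

*If $r=2s$, its mean-square error is also at most the right-hand side of (15) below.*

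*Proof.* See Appendix A. ∎

**Theorem 4.2** (Volume law). *For every network and every $r\ge2s$,*

$$
|\mathcal N_{2s}|\,\frac{\sigma^2}{\delta^{*2}}\ \le\ \mathcal R(r,s)\ \le\ \min\Big\{\gamma_{2s+1}^2|\mathcal N_{2s}|,\ \sum_{\ell=0}^{2s}|\mathcal N_\ell|\Big\}\frac{\sigma^2}{\delta_{2s}^2}.\tag{15}
$$

*Proof.* The upper bound is Proposition 4.1 at radius $2s$. If $\delta^*=0$, all three errors are infinite by Corollary 3.4. We therefore assume $\delta^*>0$ here and in all later lower bounds.

Choose $v$ uniformly from $\mathcal N_{2s}$, and set $z=hz_v$ with $h^2=|\mathcal N_{2s}|\sigma^2/\delta^{*2}$. By (7), the second-moment matrix of $Az$ is block diagonal, with nonzero blocks $h^2\psi_v\psi_v^\top/|\mathcal N_{2s}|\preceq\sigma^2\mathbf I$. Now (10) gives $\mathcal R\ge h^2$. ∎

For a single fault, $\gamma_3^2=(89/64)^2<2$. Hence, if $\delta_2=\delta^*>0$, the median of three balances is within a factor $2$ of the best centralized estimator, on every network.

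**Remark 4.3** (Linear estimators do not scale). Suppose that $\hat P=\alpha+\sum_ia_i^\top y_i$ has bounded error on $\mathcal Z_1$. Since faults are unbounded, $a_i=a_j$ across every line, so all $a_i$ equal one vector $a$. Since loads are unbounded, $a^\top w_o=1$ and $a^\top w_j=0$ for all $j\ne o$. The estimator therefore uses all $n$ residuals, and its worst-case mean-square error is at least $n\sigma^2/\delta_n^2$. The bound (15) depends only on the $2s$-hop neighborhood.

### 4.2 Deterministic Faults

The lower bound in Theorem 4.2 couples the scenario to the noise. Without this coupling, the relevant volume is

$$
\beta_s=\max_{u\in\mathcal N_s}|\mathcal N_s(u)|.
$$

**Lemma 4.4** (Lower bound for deterministic faults). *Let $z^0\in\mathcal Z_s$ be fixed, and let $z$ be a finitely supported random element of $\mathcal Z_s$ with $|P_o-P_o^0|=h$. If $\nu=A(z-z^0)$ satisfies $\mathbf E[\nu\nu^\top]\preceq\sigma^2\mathbf I$, then $\mathcal R^{\rm det}\ge h^2/6$.*

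*Proof.* Let $\hat P$ have worst-case mean-square error $R$ over deterministic scenarios. Applying it to each value of $z$ with zero noise gives $\mathbf E[(\hat P(Az)-P_o)^2]\le R$. Applying it to $z^0$ with noise $\pm\nu$, where the sign is fair and independent, gives $\mathbf E[(\hat P(Az)-P_o^0)^2]\le2R$. Hence $h\le(1+\sqrt2)\sqrt R$. ∎

**Theorem 4.5** (Volume law for deterministic faults). *For every network and every $r\ge2s$,*

$$
\frac{\beta_s}{6}\,\frac{\sigma^2}{\delta^{*2}}\ \le\ \mathcal R^{\rm det}(r,s)\ \le\ (2s+1)^2\beta_s\,\frac{\sigma^2}{\delta_{2s}^2}.
$$

*Proof.* Let $u$ attain $\beta_s$. Put $h^2=\beta_s\sigma^2/\delta^{*2}$ and $z^0=hz_u$. Choose $v$ uniformly from $\mathcal N_s(u)$. Lemma 3.1, applied to a shortest path from $u$ to $v$, gives $z\in\mathcal Z_s$ with zero loads and $\mu(z)=h(e_u-e_v)\otimes\psi_u$. Then $\nu=-he_v\otimes\psi_u$, and Lemma 4.4 gives the lower bound.

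For the upper bound, assume $\delta_{2s}>0$ and take $a$ from (11) at radius $2s$. Let $z,z'\in\mathcal Z_s$ have fault sets $F,F'$, and let $S$ be the component of $o$ in the graph with lines $F\cup F'$. Then $|S|\le2s+1$ and $S\subseteq\mathcal N_{2s}$. If $Az+\xi=Az'+\xi'$, then (6) and (11) give

$$
P_o-P'_o=\sum_{i\in S}a^\top(\xi'_i-\xi_i).\tag{16}
$$

We enclose $S$ in a set that depends on $F$ alone. For each unit $j$, let $u_j$ be the unit at distance $\min\{s,d(o,j)\}$ from $o$ on a fixed shortest path to $j$. Let $U_F$ be the union of the sets $\mathcal N_s(u_j)$, where $j$ ranges over $o$ and the ends of the lines in $F$. Then $U_F\subseteq\mathcal N_{2s}$ and $|U_F|\le(2s+1)\beta_s$.

Given $v\in S$, take a simple path from $o$ to $v$ in $F\cup F'$. Let $j$ be the far end of its last line in $F$, or $j=o$ if there is none. The remaining $t$ lines lie in $F'$, so $t\le s$. Also $d(o,j)\le2s-t$. Therefore

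$$
d(u_j,v)\le\max\{0,d(o,j)-s\}+t\le s .
$$

Thus $S\subseteq U_F$, and by symmetry $S\subseteq U_{F'}$. By (16) and the Cauchy–Schwarz inequality, Lemma 3.2 applies with

$$
p_z(\xi)^2=(2s+1)\sum_{i\in U_F}(a^\top\xi_i)^2 .
$$

Since $F$ is deterministic, taking expectations gives the upper bound. ∎

**Remark 4.6** (Independent units). The lower bound holds, with $12$ in place of $6$, even if the noises at different units must be independent. Under $z^0$, let each unit of $\mathcal N_s(u)$ independently carry the noise $\pm h\psi_u$, with probability $1/(2\beta_s)$ for each sign, and zero otherwise. Each value of $\nu$ then occurs with probability at least $1/(2e\beta_s)$. The proof of Lemma 4.4 now gives $h\le(1+\sqrt{2e})\sqrt R$.

## 5. Sharp Results for Chains and Trees

### 5.1 Radius Versus Accuracy on a Chain

The next theorem shows that the logarithm in (15) is necessary, and quantifies how additional hops remove it.

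**Theorem 5.1** (Communication–accuracy trade-off). *Let the units $0,1,\dots,n-1$ form a chain, with $o=0$. Let $r=2s+q-1$, where $1\le q\le s$, and let $n\ge r+2$. Then*

$$
c\,s\log^2\!\Big(\frac{2s}{q}\Big)\frac{\sigma^2}{\delta^{*2}}\ \le\ \mathcal R^{\rm det}(r,s)\ \le\ \mathcal R(r,s)\ \le\ C\,s\log^2\!\Big(\frac{2s}{q}\Big)\frac{\sigma^2}{\delta_r^2}.
$$

*If $\delta_r=\delta^*>0$, then, as $s/q\to\infty$,*

$$
\mathcal R(r,s)=(1+o(1))\,\frac{2s}{\pi^2}\log^2\!\Big(\frac sq\Big)\frac{\sigma^2}{\delta^{*2}},
$$

*and the median (12) attains this leading constant.*

*Proof.* See Appendix B. ∎

Under (5), raising the radius from $2s$ to $3s-1$ thus lowers the error from order $s\log^2(2s)$ to order $s$, in units of $\sigma^2/\delta^{*2}$. By Theorem 4.5, further communication gains at most a constant factor.

### 5.2 The Cost of an Unknown Noise Distribution on a Tree

**Theorem 5.2** (Three growth rates). *Let the network be a tree of maximum degree $\Delta\ge3$ in which every unit of $\mathcal N_{2s-1}$ has degree $\Delta$. For every $r\ge2s$, each error below lies between $\underline c\,\sigma^2/\delta^{*2}$ and $\overline c\,\sigma^2/\delta_{2s}^2$.*

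| Error | $\underline c$ | $\overline c$ |
|---|---|---|
| $\mathcal R$ | $(\Delta-1)^{2s}$ | $6(\Delta-1)^{2s}$ |
| $\mathcal R^{\rm det}$ | $(\Delta-1)^{s}/6$ | $3(2s+1)^2(\Delta-1)^{s}$ |
| $\mathcal R^{\rm G}$ | $(s-1)^2\log(\Delta-1)/18$ | $60s^2\log(\Delta+1)$ |

*Proof.* For $\ell\le2s$ we have $(\Delta-1)^\ell\le|\mathcal N_\ell|\le3(\Delta-1)^\ell$, and $\beta_s=|\mathcal N_s|$. The first two rows therefore follow from Theorems 4.2 and 4.5. The last row is proved in Appendix C. ∎

Under (5), the exponential growth is thus caused by specifying only two moments of the noise. No amount of communication removes it.

## 6. Conclusions

With known voltages and loads constant over the window, uniformly accurate estimation under $s$ arbitrary series faults requires residuals from $2s$ hops. This radius suffices when the voltages satisfy a rank condition. For faults that may depend on the noise, the optimal error is the value of a semidefinite program. Under (5), it is given by the $2s$-hop volume up to a squared logarithm, and a median of nested current balances attains this accuracy.

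For deterministic faults on general networks, the bounds of Theorem 4.5 still differ by a factor $O(s^2)$. Other open directions are (i) noise in the voltage regressors, (ii) load steps at unknown times inside the window, and (iii) ground faults with restricted waveforms.

## Appendix A. Proof of Proposition 4.1

Put $W_\ell=\sum_{i\in\mathcal N_\ell}a^\top\xi_i$ and $\tau^2=\sigma^2/\delta_r^2$. By (6) and (11), $\hat P_\ell=P_o+W_\ell$ for all but at most $s$ indices. At least $(r+1)/2=s+q/2$ of the values $\hat P_\ell$ are no smaller than the median, and at least as many are no larger. Hence

$$
|W_\ell|\ge|\hat P-P_o|\quad\text{for at least }q/2\text{ indices }\ell.\tag{17}
$$

We next recall the maximal inequality. Partition $\mathcal N_r$ into $K$ groups of sizes $n_1,\dots,n_K$, and let $X_t$ be the sum of $a^\top\xi_i$ over group $t$. Assumption 2.2 gives

$$
\mathbf E\Big[\Big(\sum_t\alpha_tX_t\Big)^2\Big]\le\tau^2\sum_t\alpha_t^2n_t\qquad\text{for all }\alpha\in\mathbb R^K .
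$$

Set $Y_k=\sum_{t\le k}b_{k-t}X_t$. Since $\sum_tb_tx^t=(1-x)^{-1/2}$, we have $\sum_{t\le k}X_t=\sum_{t\le k}b_{k-t}Y_t$. The Cauchy–Schwarz inequality then yields

$$
\mathbf E\Big[\max_{k\le K}\Big(\sum_{t\le k}X_t\Big)^2\Big]\le\gamma_K\sum_k\mathbf E[Y_k^2]\le\gamma_K^2\tau^2|\mathcal N_r|.\tag{18}
$$

If $r=2s$, then (17) gives $|\hat P-P_o|\le\max_\ell|W_\ell|$. Grouping the units by their distance from $o$ in (18) gives the first term of the minimum in (15). The inequality $\max_\ell W_\ell^2\le\sum_\ell W_\ell^2$ gives the second.

For general $q$, divide $\{0,\dots,r\}$ into $K=\lceil(r+1)/q\rceil$ consecutive blocks of length at most $q$. Let $\ell^*$ be the last index in the block of $\ell$. By (17),

$$
|\hat P-P_o|\le\max_\ell|W_{\ell^*}|+\Big(\frac2q\sum_\ell(W_{\ell^*}-W_\ell)^2\Big)^{1/2}.
$$

By (18), the first term has RMS at most $\gamma_K\tau|\mathcal N_r|^{1/2}$. Each unit occurs in fewer than $q$ of the differences, so the second term has RMS at most $\sqrt2\,\tau|\mathcal N_r|^{1/2}$. Minkowski's inequality gives (14). ∎

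## Appendix B. Proof of Theorem 5.1

We need a version of Menshov's example whose partial sums stay at a prescribed height for $q$ steps.

**Lemma B.1** (Noise with a high plateau). *For integers $q\ge1$ and $N\ge2q$, there are a number $h(N,q)$ and a finitely supported random vector $x\in\mathbb R^N$ with the following properties:*

1. *$\mathbf E[xx^\top]\preceq\mathbf I$.*
2. *In every realization, at least $q$ of the $N$ partial sums of $x$ equal $h(N,q)$.*
3. *$h(N,q)\ge c\sqrt N\log(N/q)$.*
4. *$h(N,q)=(1+o(1))\,\pi^{-1}\sqrt N\log(N/q)$ as $N/q\to\infty$.*

*Proof.* Put $t=N/q$, and first let $t\ge t_0$ for a large absolute constant $t_0$. Set

$$
L=\lceil\log t\rceil,\qquad K=\lfloor t/(L+1)\rfloor,\qquad K_0=\lfloor K/L\rfloor .
$$

Take $K$ consecutive blocks of $(L+1)q$ coordinates. Let $g_k$ be the unit vector that is positive and constant on the first $Lq$ coordinates of block $k$, and zero elsewhere.

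The matrix $H_{uk}=1/(\pi(u-k+1/2))$, $1\le u,k\le K$, has norm at most $1$. Indeed, it is a Toeplitz matrix whose symbol $\mathrm ie^{-\mathrm i\omega/2}$, $0<\omega<2\pi$, has modulus one.

Choose $u$ uniformly from $\{K_0+1,\dots,K\}$ and set

$$
x=\lambda_u\sqrt{K-K_0}\,\sum_kH_{uk}g_k,\qquad0<\lambda_u\le1 .
$$

The $g_k$ are orthonormal, so for every $\alpha\in\mathbb R^N$,

$$
\mathbf E[(\alpha^\top x)^2]\le\sum_u\Big(\sum_kH_{uk}\,\alpha^\top g_k\Big)^2\le\|\alpha\|^2 .
$$

At each of the last $q$ coordinates of block $u$, the partial sum of $x$ equals

$$
\lambda_u\frac{\sqrt{(K-K_0)Lq}}{\pi}\sum_{k=0}^{u-1}\frac1{k+1/2}.
$$

The last sum is at least $\log(2u+1)$. We can therefore choose $\lambda_u$ so that this partial sum equals

$$
h=\pi^{-1}\sqrt{(K-K_0)Lq}\,\log(2K_0+1)
$$

for every $u$. As $t\to\infty$, we have $(K-K_0)L\sim t$ and $\log(2K_0+1)\sim\log t$. This proves property 4, and property 3 for $t\ge t_0$.

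For $2\le t<t_0$, let $x$ be the unit vector that is positive and constant on the first $N-q+1$ coordinates, and zero elsewhere. Its last $q$ partial sums equal $\sqrt{N-q+1}\ge\sqrt{N/2}$, which suffices for a small $c$. ∎

*Proof of Theorem 5.1.* Both upper bounds follow from (13) and (14), since $|\mathcal N_r|=2s+q$.

For the lower bounds, orient line $(\ell,\ell+1)$ so that $\ell$ is its positive end. Any signal $(g_0,\dots,g_r)$ equals $Az$ for the scenario with zero loads and

$$
f_{(\ell,\ell+1)}=g_0+\dots+g_\ell,\qquad0\le\ell\le r,\tag{19}
$$

all other lines being healthy. Line $(r,r+1)$ exists because $n\ge r+2$. On a chain, all the vectors $\psi_v$ in (7) equal one vector $\psi$ of norm $\delta^*$. Put $\kappa=\sigma/\delta^*$.

*Faults that may depend on the noise.* Apply Lemma B.1 with $N=r$, and place $x$ on units $1,\dots,r$. The partial sums of $\kappa(x-he_1)\otimes\psi$ vanish at $\ell=0$ and at $q$ further indices. By (19), this signal equals $Az'$ for a scenario $z'$ with zero loads and at most $r-q=2s-1$ faults. Then $z=z'+\kappa hz_1$ lies in $\mathcal Z_{2s}$, with $P_o=\kappa h$ and $Az=\kappa x\otimes\psi$. By (10),

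$$
\mathcal R\ge\kappa^2h(r,q)^2 .
$$

Since $r\sim2s$ as $s/q\to\infty$, this gives the leading constant.

*Deterministic faults.* Apply Lemma B.1 with $N=s+q$, and place $x$ on units $s,\dots,r$. Let $z^0=\kappa hz_s\in\mathcal Z_s$. The partial sums of $\kappa(he_s-x)\otimes\psi$ vanish at the $s$ indices $\ell<s$ and at $q$ further indices. By (19), this signal equals $Az$ for a scenario $z$ with zero loads and at most $r+1-s-q=s$ faults. Since $A(z-z^0)=-\kappa x\otimes\psi$, Lemma 4.4 gives

$$
\mathcal R^{\rm det}\ge\kappa^2h(s+q,q)^2/6 .
$$

The claim follows from $\log(1+s/q)\ge\frac12\log(2s/q)$. ∎

## Appendix C. Gaussian Bounds in Theorem 5.2

*Upper bound.* Assume $\delta_{2s}>0$ and take $a$ from (11) at radius $2s$. By (16), Lemma 3.2 applies with the single seminorm

$$
p(\xi)=\max_S\Big|\sum_{i\in S}a^\top\xi_i\Big|,
$$

where $S$ ranges over connected sets that contain $o$ and have at most $2s+1$ units. Each such set is visited by a walk from $o$ of at most $4s$ steps that stays inside it. Hence there are $M\le(\Delta+1)^{4s}$ such sets.

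Each sum is a centered Gaussian variable $X$ with variance at most $\tau^2=3s\sigma^2/\delta_{2s}^2$, so $\mathbf E[\exp(X^2/(4\tau^2))]\le\sqrt2$. Jensen's inequality gives

$$
\mathbf E[p(\xi)^2]\le4\tau^2\log(\sqrt2M)\le60s^2\log(\Delta+1)\,\sigma^2/\delta_{2s}^2 .
$$

*Lower bound.* We may assume $s\ge2$. Fix a neighbor $v_1$ of $o$ that attains $\delta^*$. Extend it to a path $o,v_1,\dots,v_s$ by choosing each successive child uniformly. The vectors $\psi_{v_\ell}$ all equal one vector of norm $\delta^*$. Set

$$
\lambda^2=\tfrac12\log(\Delta-1),\qquad z=\frac{\lambda\sigma}{\delta^*}\sum_{\ell=2}^sz_{v_\ell}.
$$

All faults of $z$ lie on the path, so $z\in\mathcal Z_s$. Its target is $h=(s-1)\lambda\sigma/\delta^*$.

Let $\mathbf E_1$ denote expectation under this mixture of scenarios and $\mathbf E_0$ expectation under $z=0$. Let $\Lambda$ be the likelihood ratio of the two laws of $y$. If $J$ counts the units among $v_2,\dots,v_s$ that two independent paths share, then $\mathbf{Pr}[J\ge k]\le(\Delta-1)^{-k}$. Therefore

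$$
\mathbf E_0[\Lambda^2]=\mathbf E[e^{\lambda^2J}]\le\sum_{k\ge0}(\Delta-1)^{-k/2}<4 .
$$

If $\hat P$ has worst-case mean-square error $R$ under Gaussian noise, then

$$
h\le\mathbf E_1|\hat P-h|+\mathbf E_0[\Lambda|\hat P|]\le3\sqrt R .
$$

Thus $R\ge h^2/9$, which is the stated bound. ∎
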